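# ANTICIPATING STEP ADJUSTMENT AND CESARO CONVERGENCE OF THE STOCHASTIC QUASIGRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

The projected quasigradient algorithm is considered for convex problems on a compactum in $R^n$, with independent identically distributed samples and bounded subgradients. The step at iteration $s$ may depend on the next $m_s$ samples, and its logarithm changes by at most $\varepsilon_s$. For regular sequences $m_s$ and $\varepsilon_s\to0$, the worst limiting error of the Cesaro means is found, with exact constants, in terms of $\kappa=\lim\min\{m_s\varepsilon_s^2,\ \varepsilon_s\ln s\}$ when this limit exists and is finite. Convergence is guaranteed if and only if $\kappa=0$. For a finite run whose steps lie within a factor of two of each other, a dimension-free estimate is obtained, and a range of parameters is given in which its order is exact.

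Mirzoakhmedov and Uryas'ev /1, Theorem 1/, following the approach of /2/, proved Cesaro convergence with probability 1 for random steps with $\rho_s\to0$, $\sum\rho_s=\infty$ in two cases. Either the step does not depend on the current quasigradient, or it does and $\rho_s/\rho_{s-1}\to1$. Slow variation of the step thus compensates for the knowledge of one sample. We ask how many samples it can compensate for. The question arises when a step is tuned by running the algorithm several iterations forward, as in /3/, and the same samples are then used in the actual run.

The work known to us treats either dependence on the current sample or very regular steps. Such dependence can bias the direction of descent /4/. It has been controlled for AdaGrad steps /5/, whereas tuning the step on the current sample can destroy convergence /6/. The recent almost sure rates of /7/ concern predictable steps. For steps such as $c/s$, summation by parts gives a pathwise argument, in the spirit of /8/, that needs no measurability. We have not found the trade-off between look-ahead and variation of the step in the literature.

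The argument of /1/, with $\rho_s$ compared to $\rho_{s-m}$, leads to the requirement $m\varepsilon\to0$. Theorems 1 and 2 show that the relevant quantity is $m\varepsilon^2$. If $\sigma$ is the sub-Gaussian level of the noise, the worst upper limit of the error is $\sigma\sqrt\kappa$ and the worst lower limit is $\sigma\sqrt{\kappa/2}$. Theorem 3 shows that vanishing steps of the form used in /1/ tolerate unlimited look-ahead, and that the exponent in that rule is the least with this property. Theorems 4 and 5 treat finite runs.

## 1. Informal explanation of the threshold

This section is heuristic and is not used in the proofs.

To shift the weighted mean of the noise by $\beta$, the steps must give much of their weight to stretches of samples whose mean is about $\beta$. The step is nearly constant over $1/\varepsilon$ iterations, so a useful stretch has at least this length. Its probability is roughly $\exp\{-\beta^2/(\sigma^2\varepsilon)\}$.

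A rule that sees the stretch $m$ iterations in advance can enlarge its step by the factor $e^{m\varepsilon}$ before the stretch arrives. This outweighs the rarity of the stretch when $m\varepsilon^2>\beta^2/\sigma^2$. The stretch must also occur among the first $s$ samples. As in the Erdős–Rényi law /9/, this requires $\varepsilon\ln s>\beta^2/\sigma^2$.

## 2. Sufficient conditions for Cesaro convergence

Let $\theta^0,\theta^1,\dots$ be independent copies of a random element $\theta$, and let $B^s$ be the σ-algebra generated by $\theta^0,\dots,\theta^{s-1}$. We write $\mathrm M$ for expectation. The problem is
$$f(x)=\mathrm MF(x,\theta)\to\min_{x\in X},$$
where $X\subset R^n$ is a convex compactum of diameter at most $D$. The function $F$ is integrable in $\theta$, convex in $x$, and has on $X$ a measurable subgradient $g(x,\theta)$ with $\|g\|\le G$. From a non-random $x^0\in X$ we construct
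$$x^{s+1}=\Pi_X(x^s-\rho_s\xi^s),\qquad \xi^s=g(x^s,\theta^s).\tag{2.1}$$
Fix a minimum point $x^*$ and put
$$S_s=\sum_{l=0}^s\rho_l,\qquad \bar x^s=S_s^{-1}\sum_{l=0}^s\rho_lx^l,\qquad E_s=S_s^{-1}\sum_{l=0}^s\rho_l[f(x^l)-f(x^*)].$$
Then $0\le f(\bar x^s)-f(x^*)\le E_s$, with equality on the right for linear $f$.

The noise $h(x,\theta)=f(x)-f(x^*)-F(x,\theta)+F(x^*,\theta)$ has zero mean, is bounded by $2GD$, and is $2G$-Lipschitz in $x$. Let $\sigma>0$ satisfy
$$\mathrm M\exp\{uh(x,\theta)\}\le\exp\{\sigma^2u^2/2\},\qquad u\ge0,\quad x\in X.\tag{2.2}$$
By Hoeffding's lemma, $\sigma=GD$ is always possible.

Let non-random sequences $m_s\in\{0,1,\dots,\infty\}$ and $\varepsilon_s>0$ be given. We assume that they are *regular*: $m_s$ and $s\varepsilon_s$ are non-decreasing, and $\varepsilon_s\downarrow0$. Positive random steps are called *admissible* if
$$\rho_s\to0,\qquad S_s\to\infty\quad\text{a.s.},\tag{2.3}$$
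$$|\ln(\rho_s/\rho_{s-1})|\le\varepsilon_s\quad\text{for all sufficiently large }s,\ \text{a.s.},\tag{2.4}$$
$$\rho_s\ \text{is }B^{s+m_s}\text{-measurable}.\tag{2.5}$$
Put $\kappa_s=\min\{m_s\varepsilon_s^2,\ \varepsilon_s\ln s\}$. The letter $C$ denotes various constants independent of the running indices.

**Theorem 1.** *Let $\limsup\kappa_s\le\kappa<\infty$. Then, for any admissible steps,*
$$\limsup_{s\to\infty}E_s\le\sigma\sqrt\kappa,\qquad\liminf_{s\to\infty}E_s\le\sigma\sqrt{\kappa/2}\quad\text{a.s.}$$

**Proof.** Since projection is non-expansive, for every $z\in X$ and every interval $J$ of indices,
$$\sum_{l\in J}\rho_l(\xi^l,x^l-z)\le\frac{D^2}2+\frac{G^2}2\sum_{l\in J}\rho_l^2.\tag{2.6}$$
Taking $z=x^*$ and using the convexity of $F$, we obtain
$$S_sE_s\le\frac{D^2}2+\frac{G^2}2\sum_{l\le s}\rho_l^2+\sum_{l\le s}\rho_lh(x^l,\theta^l).\tag{2.7}$$
Here both $\rho_l$ and $x^l$ may depend on $\theta^l$. We first eliminate $x^l$.

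**Lemma 1.** *For every $\eta>0$ there are an integer $b$ and a bounded function $\zeta$ such that $\zeta_k=\zeta(\theta^{kb},\dots,\theta^{kb+b-1})$ has the following properties. First, $\mathrm Me^{u\zeta_k}\le e^{\sigma^2u^2/(2b)}$ for $u\ge0$. Second, whenever $\rho_s\to0$, $S_s\to\infty$ and $\rho_s/\rho_{s-1}\to1$,*
$$E_s\le\eta+\Big(\sum_{k\le s/b}\rho_{kb}\Big)^{-1}\sum_{k\le s/b}\rho_{kb}\zeta_k+o(1).$$

**Proof.** Let $X_0\subset X$ be an $\eta/(4G)$-net with at most $\nu$ points, $\nu\ge2$. Put
$$\zeta_k=\max_{x\in X_0}\frac1b\sum_{l=kb}^{kb+b-1}h(x,\theta^l)-\frac\eta2.$$
By (2.2), $\ln\mathrm Me^{u\zeta_k}\le\ln\nu-u\eta/2+\sigma^2u^2/(2b)$. This gives the first property for $u\ge u_0=4\eta^{-1}\ln\nu$. For large $b$ the right side is negative at $u_0$, and then $\ln \mathrm Me^{u\zeta_k}\le0$ on $[0,u_0]$ by convexity.

In the $k$-th group of $b$ iterations, $\rho_l=(1+o(1))\rho_{kb}$ and $x^l=x^{kb}+o(1)$. Hence the group contributes at most $b\rho_{kb}(\zeta_k+\eta+o(1))$ to the last sum in (2.7). This proves the lemma.

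Regard each group as one sample. The steps $\rho_{kb}$ are admissible for the regular sequences $\lceil m_{kb}/b\rceil$ and $(1+\eta)b\varepsilon_{kb}$. Thus $\kappa$ is replaced by $(1+\eta)^2b\kappa$, and $\sigma^2$ by $\sigma^2/b$. Since $\eta$ is arbitrary, it suffices to prove the theorem with $S_s^{-1}\sum_{l\le s}\rho_l\zeta_l$ in place of $E_s$, where
$$\zeta_l=\zeta(\theta^l)\ \text{is bounded},\qquad\mathrm Me^{u\zeta_l}\le e^{\sigma^2u^2/2},\quad u\ge0.\tag{2.8}$$

Fix $\kappa'>\kappa$ and replace $\varepsilon_s$ by $\max\{\varepsilon_s,\kappa'/\ln(s+2)\}$. Regularity and admissibility are preserved, and now
$$1/\varepsilon_s=O(\ln s),\qquad\kappa_s\le\kappa'\ \text{ for large }s.\tag{2.9}$$
Take $\beta>0$, $L\in(0,\beta)$, $H\in[0,\beta)$ and $\gamma\in(0,1)$ such that $U(H)>\kappa'$, where
$$U(y)=\frac{2\gamma}{\sigma^2}\int_{-L}^y(\beta-|v|)\,dv.$$
We claim that
$$\sum_{l\le s}\rho_l\zeta_l\le\beta S_s+H\rho_s/\varepsilon_s+o(S_s)\quad\text{a.s.}\tag{2.10}$$

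The theorem follows from this claim. With $H=0$ and $L,\gamma$ close to their upper limits, any $\beta>\sigma\sqrt{\kappa'}$ is allowed, which gives the first assertion. With $H$ also close to $\beta$, any $\beta>\sigma\sqrt{\kappa'/2}$ is allowed. Moreover, $\liminf\rho_s/(\varepsilon_sS_s)=0$, since otherwise (2.9) would make $S_s$ grow faster than $s$. This gives the second assertion.

To prove (2.10), we introduce a process that does not involve the steps:
$$y_0=0,\qquad\tilde y_s=y_{s-1}+\varepsilon_s(|y_{s-1}|+\zeta_s-\beta),\qquad y_s=\Pi_{[-L,H]}(\tilde y_s).\tag{2.11}$$
Call $s$ an *overflow* if $\tilde y_s>H$. Put $r_s=\rho_s/\varepsilon_s$. Regularity gives $1-1/s\le\varepsilon_s/\varepsilon_{s-1}\le1$, so (2.4) and (2.9) imply $|r_s-r_{s-1}|\le(1+o(1))\rho_s$. Therefore
$$\begin{aligned}\rho_s(\zeta_s-\beta)&=r_s\tilde y_s-r_sy_{s-1}-\rho_s|y_{s-1}|\\&\le r_sy_s-r_{s-1}y_{s-1}+C\rho_s1\{\tilde y_s>H\}+o(\rho_s).\end{aligned}\tag{2.12}$$
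It remains to show that the overflows carry negligible weight.

Put $t_0=1$, $\delta_k=\varepsilon_{t_k}$ and $t_{k+1}=t_k+\lceil\delta_k^{-3/2}\rceil$. By regularity and (2.9),
$$\varepsilon_l/\delta_k\to1\quad\text{uniformly for }|l-t_k|\le C\delta_k^{-2}.\tag{2.13}$$
Fix $\kappa'<K'<K<U(H)$.

**Lemma 2.** *There are events $A_k$, determined by the $\theta^l$ with $t_k<l\le t_{k+2}$, such that an overflow in $(t_{k+1},t_{k+2}]$ implies $A_k$, and $\mathrm P(A_k)\le e^{-K/\delta_k}$ for large $k$.*

**Proof.** Put $d=\beta-\max\{L,H\}>0$. Let $A_k$ be the union of the following two events:

1) $\sum_{t_k<l\le t_{k+1}}\varepsilon_l(\zeta_l-d)\ge-2\beta$;

2) for some $t\in(t_k,t_{k+2})$, recursion (2.11), started from $-L$ at time $t$ and run without projection, first leaves $[-L,H]$ through the upper end, no later than $t_{k+2}$.

If $y_l>-L$ throughout $(t_k,t_{k+1}]$, then $y_l\le y_{l-1}+\varepsilon_l(\zeta_l-d)$ there, and 1) holds. Otherwise $y_l$ visits $-L$ in this interval. If there is an overflow in $(t_{k+1},t_{k+2}]$, take the first overflow after that visit, and let $t$ be the last visit to $-L$ before it. Then 2) holds.

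By (2.8), (2.13) and Chernoff's inequality, event 1) has probability at most $\exp\{-c\delta_k^{-3/2}\}$ for large $k$, with $c>0$.

For event 2), consider a transition $y\to\tilde y$ at time $l$ from a point $y\in[-L,H]$. Put $q=\beta-|y|\ge d$, $\lambda=\varepsilon_l/\delta_k\in[1/2,1]$ and $u=\lambda U'(y)=2\gamma\lambda q/\sigma^2$. Since $U'$ is Lipschitz, for large $k$
$$\ln\mathrm M\exp\frac{U(\tilde y)-U(y)}{\delta_k}\le\frac{\sigma^2u^2}2-uq+C\delta_k\le-\frac{\gamma(1-\gamma)d^2}{\sigma^2}+C\delta_k\le0.$$
Thus $\exp\{U/\delta_k\}$, stopped on exit, is a positive supermartingale with initial value 1. At an upper exit the process lies in $(H,\beta)$, where $U>U(H)$. Summing over $t$, we bound the probability of 2) by $C\delta_k^{-3/2}e^{-U(H)/\delta_k}$. This proves the lemma.

**Lemma 3.** *Put $W_k=\sum_{t_{k+1}<l\le t_{k+2}}\rho_l$. Then $\sum_{k:\,t_k\le s}1_{A_k}W_k=o(S_s)$ a.s.*

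**Proof.** If $\delta_k\ln t_k\le\kappa'$ and $k$ is large, then $\mathrm P(A_k)\le t_k^{-K/\kappa'}$. Only finitely many of these events occur.

For the other large $k$, (2.9) gives $m_{t_k}\le\kappa'\delta_k^{-2}$. From now on we sum over these $k$ only. Put $\tau_k=t_k-m_{t_k}$. The step $\rho_{\tau_k}$ is $B^{t_k}$-measurable, because $m_s$ is non-decreasing. By (2.3), (2.4) and (2.13), almost surely for all large $k$,
$$1_{A_k}W_k\le Z_k:=1_{A_k}\delta_k^{-2}\min\{1,e^{K'/\delta_k}\rho_{\tau_k}\}.$$
Let $\mathcal F_k=B^{t_k+1}$. Then $Z_k$ is $\mathcal F_{k+2}$-measurable, and $A_k$ is independent of $\mathcal F_k$. Both $\mathrm M(Z_k|\mathcal F_k)$ and $\mathrm M(Z_k^2|\mathcal F_k)$ are therefore at most $a_k\rho_{\tau_k}$, where
$$a_k=\delta_k^{-4}e^{-(K-K')/\delta_k}=o\big((1+t_k-\tau_k)^{-2}\big).$$
For each $\tau$ we have $\sum_{k:\,\tau_k=\tau}(1+t_k-\tau)^{-2}\le2$. Hence $\sum_{t_k\le s}a_k\rho_{\tau_k}=o(S_s)$.

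A square integrable martingale $Y$ with predictable quadratic variation $\langle Y\rangle$ satisfies $Y_k=O(1)+o(\langle Y\rangle_k)$ a.s. /10, Ch. VII/. We apply this to the sums of $Z_k-\mathrm M(Z_k|\mathcal F_k)$ over even and over odd $k$ separately, and the lemma follows.

Summing (2.12) and using Lemmas 2 and 3, we obtain (2.10). This proves the theorem.

**Note.** If $\rho_s/\rho_{s-1}\to1$ a.s., the Borel–Cantelli lemma gives (2.4) with some non-random $\varepsilon'_s\to0$. This sequence has the regular majorant $\varepsilon_s=\sup_t\varepsilon_t'\min\{1,t/s\}$. So, in our unbiased sampling model, case 2) of /1, Theorem 1/ is the case $m_s=1$ of Theorem 1.

## 3. Exactness of the conditions

**Theorem 2.** *Let $\liminf\kappa_s\ge\kappa$, where $0<\kappa<\infty$, and let $\sigma>0$. For each of the following assertions there are a linear problem on a simplex satisfying (2.2), and admissible steps with $\sum\rho_s^2<\infty$, for which it holds a.s.:*

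*a) $\limsup[f(\bar x^s)-f(x^*)]>\beta$, for a prescribed $\beta<\sigma\sqrt\kappa$;*

*b) $\liminf[f(\bar x^s)-f(x^*)]>\beta$, for a prescribed $\beta<\sigma\sqrt{\kappa/2}$.*

**Proof.** *The problem.* Let $\Gamma=(-\infty,0]$ in case a) and $\Gamma=R$ in case b). Put $p(t)=e^{-|t|}$, and let $v$ be the positive multiple of $p$ with $\int_\Gamma v^2=2\sigma^2\kappa$. The ratio $\int_\Gamma pv/\int_\Gamma p$ equals $\sigma\sqrt\kappa$ in case a) and $\sigma\sqrt{\kappa/2}$ in case b). Approximating $v$ from below, we find disjoint intervals $\Delta_1,\dots,\Delta_n\subset\Gamma\cap[-T,T]$ and numbers $0<q_j<v_j$ such that
$$Q:=\sum_jq_j\int_{\Delta_j}p>\beta\int_\Gamma p,\qquad\sum_j|\Delta_j|\frac{v_j^2}{2\sigma^2}<\kappa.\tag{3.1}$$
Take $X=\{x\ge0:\sum x_j\le1\}$ and $F(x,\theta)=(q-\theta,x)$. The coordinates of $\theta$ are independent, each being $\sigma/\sqrt\nu$ times a sum of $\nu$ independent symmetric signs. Then $f(x)=(q,x)$, $x^*=0$, and (2.2) holds.

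The Legendre transform $\Lambda^*(v)$ of $\nu\ln\cosh(\sigma u/\sqrt\nu)$ tends to $v^2/(2\sigma^2)$ as $\nu\to\infty$. We can therefore fix a large $\nu$ and numbers $K_i$ with
$$I:=\sum_j|\Delta_j|\Lambda^*(v_j)<K_1<K_2<K_3<\kappa.$$
For large $s$ we have $m_s\ge K_3\varepsilon_s^{-2}$ and $\varepsilon_s\ge K_3/\ln s$.

*One stage of the rule.* Fix $\mu\ge1$ and let $N$ be large. Put $\delta=\varepsilon_N$, $\ell=\lceil e^{K_1/\delta}\rceil$ and $J=[N,N+2\ell]$. Since $\ell\le N^{K_1/K_3}+1$, we have $\varepsilon_s/\delta\to1$ uniformly on $[N,N+3\ell]$.

The *candidates* are the integers of an arithmetic progression with difference $\lceil3T/\delta\rceil$ filling $[N+\ell,N+2\ell]$. For a candidate $t$ put $J_j(t)=\{l:\delta(l-t)\in\Delta_j\}$. Call $t$ *suitable* if, for each $j$, the sums of $\theta^l-v_je_j$ over all initial segments of $J_j(t)$ have norm at most $\delta^{-2/3}$. Here $e_j$ are the unit coordinate vectors.

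Tilt the laws of $\theta_j^l$, $l\in J_j(t)$, exponentially so that their means become $v_j$. By Kolmogorov's inequality, $t$ is suitable with tilted probability tending to 1. On this event the density of the tilted law is $\exp\{I/\delta+O(\delta^{-2/3})\}$. Thus, under the original law, the candidates are suitable independently, each with probability $\exp\{-(I+o(1))/\delta\}$. Since $K_1>I$, a suitable candidate exists with probability tending to 1. Let $t^*$ be the first.

Define the distance $d(s,t)=|\sum_{l\le s}\varepsilon_l-\sum_{l\le t}\varepsilon_l|$ and put
$$\pi_s=\mu\delta\max\{e^{-K_2/\delta-d(s,J)},\ e^{-d(s,t^*)}\},\qquad\tilde\pi_s=\mu\delta\,p(\delta(s-t^*))\,1\{N\le s\le2N\}.$$
If no candidate is suitable, the terms containing $t^*$ are taken to be zero. Clearly $|\ln(\pi_s/\pi_{s-1})|\le\varepsilon_s$ for all $s$.

We check (2.5). For $s\le N$ the maximum is attained by its first, non-random term, because $d(N,t^*)\ge\ell\delta/2>K_2/\delta$. For $s>N$ the second term matters only if $t^*\le s+(K_2+o(1))\delta^{-2}$. Suitability of a candidate $t$ is decided by the samples up to $t+T/\delta$. Since $m_s\ge K_3\delta^{-2}$, the quantity $\pi_s$ is $B^{s+m_s}$-measurable.

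Next, uniformly in the samples,
$$\sum_s|\pi_s-\tilde\pi_s|\to0,\qquad N\to\infty.\tag{3.2}$$
Indeed, for $t\in J$ we have $d(s,t)\ge\delta|s-t|/2$ when $s\le2N$, and $d(s,t)\ge K_3s/(3\ln s)$ when $s>2N$. So the first term of the maximum contributes at most $C\mu\ell e^{-K_2/\delta}\to0$. For the second term, the same bounds control the tails, while $d(s,t^*)-\delta|s-t^*|\to0$ uniformly when $\delta|s-t^*|$ is bounded.

*The rule.* Take $\mu_k=k!$ in case a) and $\mu_k=k$ in case b). Choose $N_k>2N_{k-1}$ so large that each of the following is at most $2^{-k}$: the probability of having no suitable candidate, the sum (3.2), and $\mu_k^2\varepsilon_{N_k}^{1/3}$. Put
$$\rho_s=\sum_{k\ge1}\pi_s^{(k)},\qquad\tilde\rho_s=\sum_{k\ge1}\tilde\pi_s^{(k)}.$$
Summation preserves (2.4) and (2.5). Also $\sum|\rho_s-\tilde\rho_s|\le1$ and $\sum\rho_s^2\le C$. Almost surely all but finitely many stages have a suitable candidate, so $S_s\to\infty$ and the steps are admissible.

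*The error.* Consider such a stage, with parameters $\mu,\delta$. Apply (2.6) on $J_j=J_j(t^*)$ with $z=e_j$:
$$\sum_{l\in J_j}\tilde\rho_l(q-\theta^l,x^l-e_j)\le C.$$
Since $\|x^{l+1}-x^l\|\le G\rho_l$, the vector $\tilde\rho_l(x^l-e_j)$ has norm and total variation $O(\mu^2\delta)$ on $J_j$. By summation by parts, replacing $\theta^l$ by $v_je_j$ changes the left side by $O(\mu^2\delta^{1/3})=O(1)$. On $X$ we have
$$(q-v_je_j,x-e_j)\ge(v_j-q_j)(1-x_j).$$
Hence $\sum_{J_j}\tilde\rho_l(1-x_j^l)\le C$, and
$$\sum_j\sum_{l\in J_j}\rho_lf(x^l)\ge\mu Q-C.$$

In case a), let $s$ be the time $t^*$ of stage $k$. Then $S_s=(1+o(1))\mu_k$, so $\limsup E_s\ge Q$. In case b), for $N_k\le s\le N_{k+1}$ we have $S_s=(1+o(1))k^2$ and $S_sE_s\ge(Q/2-o(1))k^2$. In both cases (3.1) completes the proof.

**Corollary.** *Suppose that $\kappa_s$ has a limit in $[0,\infty]$. Then $f(\bar x^s)\to f(x^*)$ a.s. for all problems of Section 2 and all admissible steps if and only if this limit is zero.*

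## 4. Steps whose variation is tied to their size

The adaptive rule of /1/ is
$$\rho_s=\rho_{s-1}\exp\{a[(\xi^s,x^{s-1}-x^s)-\delta_0\rho_{s-1}]\}.$$
Since $\|x^{s-1}-x^s\|\le G\rho_{s-1}$, it is an instance, with $\alpha=1$, of
$$\rho_s=\rho_{s-1}\exp\{\rho_{s-1}^\alpha T_s\},\qquad\sup_s|T_s|<\infty.\tag{4.1}$$
In /1/ the factor $\rho_{s-1}$ in the exponent serves to make $\sum\rho_s$ diverge. It also protects the algorithm from any amount of look-ahead in $T_s$. This does not follow from Theorem 1, since $\rho_s$ may tend to zero arbitrarily slowly.

**Theorem 3.** *a) Let $\alpha\ge1$. For every problem of Section 2 there is an event of probability 1 on which $E_s\to0$ simultaneously for all positive sequences $\rho_s\to0$ satisfying (4.1).*

*b) Let $0<\alpha<1$ and $a>0$. There are a linear problem on $[0,1]$ and steps depending on the whole sample sequence, satisfying (2.3) and (4.1) with $|T_s|\le a$, for which $x^s$ converges a.s. to the unique maximum point of $f$.*

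**Proof.** a) Put $u_s=1/\rho_s$. Then $u_s\to\infty$ and $|u_s-u_{s-1}|\le A$ for some $A>0$. In particular $S_s\to\infty$. The subsequence $u_{kb}$ has the same properties. By Lemma 1 it suffices to show, under (2.8), that a.s.
$$\limsup S_s^{-1}\sum_{l\le s}\rho_l\zeta_l\le0$$
for all such sequences. We use a path-counting argument of the kind familiar in percolation.

Fix $\eta\in\{1/2,1/3,\dots\}$ and a large power of two $w$. Call an interval of indices *bad* if the mean of $\zeta_l$ over it exceeds $\eta$. A *chain* is a sequence of adjacent intervals whose lengths are powers of two, at least $w$, with neighbouring lengths differing by a factor of at most 2.

There are at most $3^k$ chains of $k$ intervals with a given first interval. For each of them, the probability that at least $\eta k$ intervals are bad is at most
$$2^k\exp\{-k\eta^3w/(2\sigma^2)\}\le6^{-k}$$
if $w$ is large. Hence, almost surely, for every first interval all sufficiently long chains have fewer than $\eta k$ bad intervals. This event does not involve the steps.

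Given the steps, choose $t_0$ so that $\eta u_s/A\ge w$ for $s\ge t_0$. Put $t_{i+1}=t_i+w_i$, where $w_i$ is the largest power of two not exceeding $\eta u_{t_i}/A$. On $[t_i,t_{i+1}]$ we have $|u_l/u_{t_i}-1|\le\eta$, so the intervals $[t_i,t_{i+1})$ form a chain. Moreover,
$$\frac\eta{2A}<\rho_{t_i}w_i\le\frac\eta A,\qquad\sum_{t_i\le l<t_{i+1}}\rho_l\zeta_l\le C\rho_{t_i}w_i\big(\eta+1\{[t_i,t_{i+1})\text{ is bad}\}\big),$$
where $C$ depends only on $\sup|\zeta|$. The upper limit in question is therefore at most $C\eta$, with another such $C$. Letting $\eta\to0$ proves a).

b) Take $F(x,\theta)=(1/2-\theta)x$, where $\theta=\pm1$ with equal probabilities. Put
$$q_k(i)=\Big[\frac{a\alpha}2(2+\ln k+|i|)\Big]^{-1/\alpha},\qquad k\ge1.$$
Since $\alpha<1$, there are integers $n_k$ with $\sum_{|i|>n_k}q_k(i)\le2^{-k}$. Almost surely we can choose $t_1<t_2<\dots$ such that $\theta^s=1$ for $|s-t_k|\le n_k$. Let $\rho_s=\max_kq_k(s-t_k)$.

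The sequence $\rho_s^{-\alpha}$ is at least $a\alpha$, changes by at most $a\alpha/2$ per iteration, and tends to infinity. This gives $|T_s|\le a$ and $\rho_s\to0$. Also $\sum\rho_s\ge\sum q_k(0)=\infty$, while the steps with $\theta^s=-1$ sum to at most 1. Thus the total movement of $x^s$ to the left is finite, and $x^s\to1$. This proves the theorem.

## 5. Dimension-free estimates for a finite run

The net in Lemma 1 depends on the dimension. In high dimension, look-ahead has a second effect: arbitrarily small changes of the step can store information about future samples in the iterate.

Let $1\le m\le N$, and consider steps $\rho_0,\dots,\rho_{N-1}$ such that
$$\rho\le\rho_s\le2\rho,\qquad|\ln(\rho_s/\rho_{s-1})|\le\varepsilon,\qquad\rho_s\ \text{is }B^{s+m}\text{-measurable}.\tag{5.1}$$
In this section $c$ and $C$ are positive absolute constants. Put
$$\Phi=\frac{D^2}{\rho N}+\sqrt m\,(G^2\rho+GD\varepsilon).$$

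**Theorem 4.** *For every problem of Section 2, in any dimension, and all steps satisfying (5.1), we have $\mathrm ME_{N-1}\le C\Phi$.*

**Proof.** By scaling, $G=D=1$. We compare (2.1) with the implicit algorithm, which depends on its steps in a Lipschitz manner. For fixed $\theta$ put
$$P_p(z)=\arg\min_{y\in X}\{pF(y,\theta)+\|y-z\|^2/2\}.$$

**Lemma 4.** *Let $x,z,z'\in X$, $p,p'>0$, $x^+=\Pi_X(x-pg(x,\theta))$ and $z^+=P_p(z)$. Then*
$$\|P_p(z)-P_{p'}(z')\|\le\|z-z'\|+|p-p'|,\qquad\|x^+-z^+\|^2\le\|x-z\|^2+4p^2.$$

The second inequality is a variant of the stability estimate in /11/.

**Proof.** Omitting $\theta$, we have for $y\in X$
$$(z-z^+,y-z^+)\le p[F(y)-F(z^+)].\tag{5.2}$$
This inequality characterizes $z^+$. It shows that $P_p$ is non-expansive, that $\|z-z^+\|\le p$, and that $z^+=P_{p'}\big(z^++(p'/p)(z-z^+)\big)$. The first assertion follows.

By the properties of projection and the bound $\|x-x^+\|\le p$,
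$$(x-x^+,y-x^+)\le p(g(x),y-x^+)\le p[F(y)-F(x^+)]+2p^2.$$
Put $y=z^+$ here and $y=x^+$ in (5.2), and add. With $d=x-z$ and $d^+=x^+-z^+$, we get $(d^+-d,d^+)\le2p^2$. This gives the second assertion.

Divide the run into blocks $I=[t,t+m)\cap[0,N)$, $t=0,m,2m,\dots$. Fix a block, put $t'=\max\{t-m,0\}$, and condition on $B^t$. This fixes $x^{t'}$, and also $\rho_{t'}$ if $t>0$.

Let $\mathcal P$ consist of all numerical sequences $p$, indexed from $t'$ to the end of $I$, such that $\rho\le p_l\le2\rho$, $|p_l-p_{l-1}|\le2\rho\varepsilon$, and $p_{t'}=\rho_{t'}$ if $t>0$. The actual steps belong to $\mathcal P$. For $p\in\mathcal P$ put
$$z^{t'}(p)=x^{t'},\qquad z^{l+1}(p)=P_{p_l}(z^l(p)),\qquad Z(p)=\sum_{l\in I}p_lh(z^l(p),\theta^l),$$
where iteration $l$ uses the sample $\theta^l$. For the actual steps, Lemma 4 gives $\|x^l-z^l\|^2\le32m\rho^2$. Hence
$$\sum_{l\in I}\rho_lh(x^l,\theta^l)\le\sup_{\mathcal P}Z(p)+C\rho^2m^{3/2}.\tag{5.3}$$

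For fixed $p$, $Z(p)$ is a sum of martingale differences. If $\|p-p'\|_\infty\le\gamma$, Lemma 4 gives $\|z^l(p)-z^l(p')\|\le\min\{1,2m\gamma\}$. By Azuma's inequality, $Z(p)-Z(p')$ is then sub-Gaussian with parameter $C\sqrt m\,(\gamma+\rho\min\{1,m\gamma\})$.

Put $A=\rho\varepsilon m$ if $t>0$, and $A=\rho\varepsilon m+\rho$ if $t=0$. In the uniform norm, $\mathcal P$ has diameter at most $CA$. By the usual bound for Lipschitz functions on an interval, it has a $\gamma$-net of at most $e^{CA/\gamma}$ points. Dudley's chaining /12, Ch. 8/ at the scales $\gamma_i=2^{-i}CA$ gives
$$\begin{aligned}\mathrm M\Big(\sup_{\mathcal P}Z\,\Big|\,B^t\Big)&\le C\sqrt m\sum_{i\ge0}\big(\gamma_i+\rho\min\{1,m\gamma_i\}\big)\sqrt{A/\gamma_i}\\&\le C\sqrt m\,(A+\rho\sqrt{mA})\le C\sqrt m\,(A+\rho^2m).\end{aligned}$$
(If $A=0$, then $\mathcal P$ is a single point and the left side is zero.)

There are at most $2N/m$ blocks, and $S_{N-1}\ge\rho N$. From (2.7) and (5.3),
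$$\mathrm ME_{N-1}\le C\Big[\frac1{\rho N}+\sqrt m\,(\rho+\varepsilon)+\frac{\sqrt m}N\Big].$$
Since $\sqrt m/N\le N^{-1/2}\le\rho+1/(\rho N)$, the theorem is proved.

**Theorem 5.** *Let $0<\rho\le D/G$ and $0<\varepsilon\le\max\{G\rho/D,\ 1/m\}$. Then there are a problem of Section 2, of dimension depending on the parameters, and steps satisfying (5.1), such that $\mathrm ME_{N-1}\ge c\min\{GD,\Phi\}$.*

**Proof.** We give two examples. By scaling, $G$ and $D$ may be chosen conveniently in each.

*Example I* gives the lower bound $c\min\{GD,\ D^2/(\rho N)+G^2\rho\sqrt m\}$ for any $\varepsilon>0$. As in the lower bounds /13, 14/ for full-batch descent, it combines the function of /15/ with a maximum of coordinates. The use of an auxiliary coordinate to carry information is taken from /14/. Here it is the step that supplies the information.

Let $D=2$, $G=3$, $\eta=\min\{1,1/(4\rho N)\}$ and $a_i=i/n$, $0\le i\le n$. The variables are $x\in R^{n+1}$ and $y$, subject to $x\le0$, $\|x\|\le1$, $0\le y\le1$. The initial point is $(0,1)$. Let the $\theta_i$ be independent and uniform on $\{0,1\}$, and put
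$$F(x,y,\theta)=\Big[(\eta/16)^2+\sum_i\theta_ix_i^2\Big]^{1/2}+\max_i\{x_i+\eta(a_iy-a_i^2/2)\}.$$
If $y=a_i$ and $x_i=0$, the maximum is attained only at $i$. At such a point, by Jensen's inequality,
$$f(x,y)-f(0,0)\ge\|x\|/2+\eta y^2/2-\eta/16.\tag{5.4}$$

Put $q=\min\{2,e^\varepsilon\}$. Let $\rho_s$ be the least number in $[\rho,q\rho]$ for which $y^{s+1}$ is a grid point $a_i$ with $\theta_i^s=\dots=\theta_i^{s+m-1}=0$. If there is none, let $\rho_s=\rho$. Then (5.1) holds.

For large $n$, with probability at least $1/2$, every subinterval of $[0,1]$ of length $\eta\rho(q-1)/2$ contains an $a_i$ with $\theta_i^l=0$ for all $l<2N$. On this event the rule always finds a grid point. Indeed, by induction, $y^{s+1}=(1-\eta\rho_s)y^s\ge1/2$, the indices $i_s$ defined by $y^s=a_{i_s}$ are distinct, and $x_i^s=0$ for $i\notin\{i_0,\dots,i_{s-1}\}$.

Before projection, iteration $s$ moves $x^s$ to $x^s-\rho_s(u+e_{i_s})$, where $u$ is the gradient of the square root. We have $(u,x^s)\ge0$, $u_{i_s}=0$ and $\|u\|\le1$. The squared norm of the new point is thus at most $1+8\rho^2$. Projection sets its positive coordinates to zero and then multiplies it by a factor of at least $e^{-4\rho^2}$.

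For $s\ge1$, the square root does not act on coordinate $i_s$ at iterations up to $s+m-2$. Put $k=\min\{\max\{m-1,1\},\lfloor\rho^{-2}\rfloor\}$. Then $|x^t_{i_s}|\ge e^{-4}\rho$ for $1\le t-s\le k$, and so
$$\|x^t\|\ge e^{-4}\rho\sqrt{\min\{t-1,k\}},\qquad t\ge1.$$
By (5.4), $\mathrm ME_{N-1}\ge c(\eta+\rho\sqrt k)$, as required. (For $N\le2$ the term $\eta$ alone suffices.)

*Example II.* It remains to obtain the bound $cGD\varepsilon\sqrt m$ when $\varepsilon m\le1$ and $G\rho/(D\varepsilon)$ is less than a small absolute constant. Let $D=1$, $G=2$, $X=[0,1]$, $x^0=1$ and $F(x,\theta)=(\beta-\theta)x$, where $\theta$ is a symmetric sign.

Complete the last block beyond $N$ if necessary. In each block $[t,t+m)$ put, for $1\le i\le m$,
$$\varphi_i=\tfrac12\min\{i,m+1-i\},\qquad W=\sum_{i=1}^m\varphi_i\theta^{t+i-1},\qquad\rho_{t+i-1}=\rho\big(\tfrac32+\varepsilon\varphi_i\operatorname{sign}W\big).$$
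These steps satisfy (5.1). Choose $\beta=\varepsilon\mathrm M|W|/(4m)$. By Khinchin's inequality, $c\varepsilon\sqrt m\le\beta\le m^{-1/2}$.

Let $Y$ be the sum of $\rho_l(\theta^l-\beta)$ over the block, and $Y_*$ the largest modulus of its partial sums. Then $\mathrm MY\ge2\rho m\beta$, and Doob's inequality gives $\mathrm MY_*^2\le C\rho^2m$.

The quantity $u_l=1-x^l$ satisfies $0\le u_{l+1}\le\max\{0,u_l-\rho_l(\theta^l-\beta)\}$. Hence $u_l\le u_t+2Y_*$ within the block, and
$$u_{t+m}^2\le(u_t-Y)^2+4Y_*^2.$$
Here $u_t$ is independent of $Y$, and $u_0=0$. Taking expectations and summing over the blocks, we find
$$\frac1N\sum_{l<N}\mathrm Mu_l\le C\Big(\frac\rho\beta+\rho\sqrt m\Big)\le\frac{C\rho}\varepsilon\le\frac14.$$
Since the weights $\rho_l/S_{N-1}$ are at most $2/N$, we get $\mathrm ME_{N-1}\ge\beta/2$. This proves the theorem.

**Corollary.** *Let $\varepsilon=G\rho/D$, so that the variation of the step is proportional to its size, as in /1/. The worst value of $\mathrm ME_{N-1}$ over all dimensions, problems and steps (5.1), minimized over $\rho\le D/G$, has exact order $GD\,m^{1/4}N^{-1/2}$.*

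The upper bounds of this section also hold for $f(\bar x^{N-1})-f(x^*)$. The lower bounds are asserted only for $E_{N-1}$.

## 6. Recommendations on the choice of parameters

1. In the setting of Section 2, any look-ahead is asymptotically harmless if $\varepsilon_s=o(1/\ln s)$. If $\varepsilon_s\asymp(\ln s)^{-q}$ with $0<q\le1$ and $m_s\asymp(\ln s)^p$, Cesaro convergence is guaranteed exactly when $p<2q$.

2. In a rule (4.1) with $\alpha=1$, the bounded statistic $T_s$ may be computed from any samples, including those still to be used. For Cesaro convergence only $\rho_s\to0$ has to be checked.

3. For a run of $N$ iterations under (5.1), take $\rho\asymp(D/G)m^{-1/4}N^{-1/2}$ and $\varepsilon\le G\rho/D$. Look-ahead then costs at most a factor of order $m^{1/4}$ relative to the usual bound $GD/\sqrt N$.
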